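# Sample Extractors Beyond Juntas, with Applications to Threshold Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chakraborty, García-Soriano and Matsliah gave a query-efficient tester for every class of functions that apply a *core*, taken from a known set $\mathcal G$, to $k$ of their $n$ variables. We remove the restriction to juntas: the core may also read $r$ arbitrary halfspaces over all $n$ variables. Our sample extractor makes no preprocessing queries, assumes nothing about the tested function, and spends one query per sample. It yields a non-adaptive algorithm that estimates the distance to the class within $\pm\epsilon$ using
$$O\big((k\log(k/\epsilon)+\log|\mathcal G|)/\epsilon^2\big)+r\cdot\mathrm{poly}((k+r)/\epsilon)$$
queries. For $r=0$ we prove a matching lower bound for adaptive algorithms.

As applications, intersections of $s$ halfspaces, size-$s$ linear decision trees and size-$s$ layered threshold circuits are tolerantly testable on the Boolean cube with $\mathrm{poly}(s/\epsilon)$ queries.

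**Keywords:** property testing, sample extractors, implicit learning, halfspaces

## 1 Introduction

Given oracle access to a Boolean function $f$ of $n$ variables, we want to decide whether its distance to a class $\mathcal C$ is at most $\epsilon_1$ or at least $\epsilon_2$. Ordinary testing is the case $\epsilon_1=0$, and a tester is *tolerant* if it handles all $\epsilon_1<\epsilon_2$. The aim is a query bound that does not grow with $n$.

Testing by implicit learning [DLM+07] achieves this for ordinary testing when the members of $\mathcal C$ are close to $k$-juntas. The main theorem of Chakraborty, García-Soriano and Matsliah [CGM11b] treats the juntas whose cores lie in a permutation-closed set $\mathcal G$. For $\epsilon_2=\epsilon$ and $\epsilon_1=\Theta(\epsilon^6/k^{10})$, their adaptive tester makes
$$O\big(k/\epsilon+k\log k+(1+\log|\mathcal G|)/\epsilon^2\big)$$
queries.

Later work improved both the cost and the tolerance. Bshouty [Bsh20] reduced $1/\epsilon^2$ to $1/\epsilon$ for the standard classes, and Bshouty and Haddad [BH26] made the dependence on $1/\epsilon$ additive for several of them. Blais et al. [BCE+19] built an extractor with tolerance $\Omega(\epsilon)$ at a cost exponential in $k$. De, Mossel and Neeman [DMN19] gave a tolerant junta tester and observed that their method adapts to subclasses.

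All of these results rely on approximation by juntas. The simplest class without this property is that of halfspaces: the majority of $n$ bits is at distance $1/2-o(1)$ from every $o(n)$-junta. Much less is known here.

- Matulef et al. [MORS10] test a single halfspace, without tolerance, using $\mathrm{poly}(1/\epsilon)$ queries.
- Blais, Weinstein and Yoshida [BWY15] extend sample extraction to cores that also read one fixed linear form, the Hamming weight.
- In *Gaussian* space, De, Mossel and Neeman [DMN21] tolerantly test functions of few linear forms. For intersections of $s$ halfspaces they use $s^{\mathrm{poly}(\log s/\epsilon)}$ queries.

On the Boolean cube we know of no earlier $n$-independent bound for tolerantly testing one halfspace, or for testing intersections of two.

We extend the theorem of [CGM11b] to cores that read halfspaces as well as variables. We keep the query distribution of [CGM11a, CGM11b], which consists of balanced strings that are constant on the blocks of a random partition. Two things change. First, no junta test is run. All block values are handed to the learner, since a halfspace may use all of them. Second, soundness needs a new argument. We prove that any hypothesis that fits the block values can be lifted to a member of the class that fits $f$ almost equally well.

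**Organization.** Section 2 fixes notation and Section 3 states the results. The upper bound is proved in Section 4 and the lower bound in Section 5. Three routine proofs are in the Appendix.

## 2 Notation

Bits are $\pm1$, and inputs are uniform unless we say otherwise. For functions, $\langle f,G\rangle=\mathbb E[fG]$ and $\mathrm{dist}(f,G)=\Pr[f\ne G]$. The Euclidean norm of a vector is $|v|$ and the Frobenius norm of a matrix is $\|A\|_F$. All implied constants are absolute.

A *halfspace* is a function $\mathrm{sgn}\,L(x)$ with $L$ affine and $\mathrm{sgn}(0)=1$. Fix $k,r\ge0$ with $\kappa=k+r\ge1$, and a nonempty set $\mathcal G$ of functions $\{\pm1\}^{\kappa}\to\{\pm1\}$. For $n\ge k$, the class $\mathcal G_n$ consists of all functions
$$x\mapsto g\big(x_{i_1},\dots,x_{i_k},\ \mathrm{sgn}\,L_1(x),\dots,\mathrm{sgn}\,L_r(x)\big)$$
on $\{\pm1\}^n$, where $g\in\mathcal G$, the indices are distinct, and the $L_p$ are arbitrary affine functions. We put
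$$\mathrm{opt}(f)=\max_{G\in\mathcal G_n}\langle f,G\rangle=1-2\,\mathrm{dist}(f,\mathcal G_n).$$

Fourier notation follows [OD14]. We write $D_i\phi(x)=(\phi(x^{i\to1})-\phi(x^{i\to-1}))/2$ and $\nabla\phi=(D_i\phi)_i$. The noise operator is $T_\rho$. For a $\rho$-correlated pair $(x,x')$,
$$\mathrm{Stab}_\rho(\phi)=\mathbb E[\phi(x)\phi(x')]=\sum_S\rho^{|S|}\hat\phi(S)^2.$$
We use two known facts.

- **Small-set expansion** [OD14, §9.5]. If $A$ has density $p$ and $0\le\rho\le1$, then $\mathrm{Stab}_\rho(1_A)\le p^{2/(1+\rho)}$.
- **Peres's theorem** [Per04]. A halfspace takes different values on a $(1-\beta)$-correlated pair with probability $O(\sqrt\beta)$. Hence every Boolean function $G$ of $\kappa$ halfspaces satisfies
$$\|G-T_{1-\beta}G\|_1=O(\kappa\sqrt\beta).\tag{1}$$

## 3 Results

### 3.1 Upper bounds

**Theorem 1.** *Let $0\le\epsilon_1<\epsilon_2\le1$ and $\Delta=\epsilon_2-\epsilon_1$, and put*
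$$D=\log|\mathcal G|+k\log(2\kappa/\Delta)+r\,(\kappa/\Delta)^{560}.$$
*There is a non-adaptive algorithm that, given oracle access to any $f:\{\pm1\}^n\to\{\pm1\}$,*

- *accepts with probability at least $9/10$ if $\mathrm{dist}(f,\mathcal G_n)\le\epsilon_1$;*
- *rejects with probability at least $9/10$ if $\mathrm{dist}(f,\mathcal G_n)\ge\epsilon_2$;*
- *makes $O(\epsilon_2D/\Delta^2)$ queries.*

*With $O(D/\Delta^2)$ non-adaptive queries, one can estimate $\mathrm{dist}(f,\mathcal G_n)$ within $\pm\Delta$ with probability at least $9/10$.*

The setting of [CGM11b] is $r=0$. There Theorem 1 separates distance $\epsilon/2$ from distance $\epsilon$ with $O((k\log(2k/\epsilon)+\log|\mathcal G|)/\epsilon)$ queries. Our main concern is the range $r\ge1$.

**Corollary 1.** *The same bounds hold for any class $\mathcal C\supseteq\mathcal G_n$ all of whose members are $\Delta/2$-close to $\mathcal G_n$.*

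Indeed, $\mathrm{dist}(f,\mathcal C)\le\mathrm{dist}(f,\mathcal G_n)\le\mathrm{dist}(f,\mathcal C)+\Delta/2$, so we may apply the theorem with half the gap.

The table gives the resulting cost of estimating the distance within $\pm\epsilon$.

| Class | Parameters | Queries |
|---|---|---|
| halfspaces | $k=0$, $r=1$, one core | $\mathrm{poly}(1/\epsilon)$ |
| intersections of $s$ halfspaces | $k=0$, $r=s$, one core | $\mathrm{poly}(s/\epsilon)$ |
| decision trees with $s$ halfspace nodes | $k=0$, $r=s$, $2^{O(s\log s)}$ cores | $\mathrm{poly}(s/\epsilon)$ |
| layered threshold circuits with $s$ gates | $k=0$, $r=s$, $2^{O(s^3)}$ cores | $\mathrm{poly}(s/\epsilon)$ |
| $s$-term DNFs, $s$-sparse $\mathbb F_2$-polynomials, size-$s$ decision trees and branching programs | $k=\widetilde O(s)$, $r=0$, $2^{\widetilde O(s)}$ cores | $\widetilde O(s/\epsilon^2)$ |

In a layered circuit only the first layer reads the input, while depth and weights are unrestricted. In the last row $\widetilde O$ hides powers of $\log(s/\epsilon)$. For DNFs and polynomials we apply Corollary 1 after deleting all terms longer than $\log(2s/\epsilon)$, as in [DLM+07].

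We have not optimized the exponent $560$, and we do not address running time. When $r=0$, some earlier bounds remain better in special cases. If tolerance is not required, the adaptive testers of [CGM11b, Bsh20] can save a logarithmic factor, and those of [BH26] save more for small $\epsilon$. For the class of *all* $k$-juntas, the tolerant tester of [CPS25] is better.

### 3.2 Lower bounds

The first two terms of $D$ cannot be improved in general.

**Theorem 2.** *Let $r=0$, let $k$ be sufficiently large and $\epsilon$ sufficiently small, and let $k^{2k}\le M\le2^{2^k}$. There are a permutation-closed set $\mathcal G$ with $|\mathcal G|\le M$ and an $n$ such that estimating $\mathrm{dist}(f,\mathcal G_n)$ within $\pm\epsilon$, with probability $2/3$, requires*
$$\Omega\big((k\log(k/\epsilon)+\log M)/\epsilon^2\big)$$
*queries, even for adaptive algorithms.*

## 4 Proof of Theorem 1

### 4.1 Overview

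We identify the variables at random into polynomially many blocks. A good hypothesis for $f$ remains good after this. The danger is that the identification creates good hypotheses that correspond to nothing in $\mathcal G_n$.

To rule this out, we smooth $f$ and single out its influential variables $H$ and the directions $V$ in which the rest of its gradient is large. The argument then has three parts.

1. Identification creates no new important direction (Lemma 6).
2. The unimportant directions of any hypothesis can be replaced by independent noise, which only shifts its thresholds (Lemma 7). What remains depends on $x_H$ and $V^{\mathsf T}x$, so it makes sense on the original cube.
3. Identification nearly preserves the whole distribution of any fixed statistic with few bits (Lemma 3). So the lifted hypothesis keeps its correlation.

The algorithm never computes $H$ or $V$.

Several ingredients have precedents. Smoothing to isolate influential variables is used in [DMN19]. The gradient covariance is used to find relevant directions in Gaussian space in [DMN21, DKK+24]. Influences under random identifications are studied in [BKM21]. Klartag and Regev [KR11] use hypercontractivity to show that random subspaces sample well. Splitting a halfspace into a head and a tail follows [Ser07], and Lemma 7 is a discrete version of the standard Gaussian interpolation argument.

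### 4.2 Main lemmas and proof of Theorem 1

Throughout, $t\ge\kappa$ is an integer larger than a suitable absolute constant, and $\ell=t^{280}$.

**Definition 1 (The extractor).** Choose a uniformly random map $\pi:[n]\to[2\ell]$ once. On each call, draw $y\in\{\pm1\}^{2\ell}$ uniformly subject to $\sum_a y_a=0$, and output $(y,f(y\circ\pi))$, where $(y\circ\pi)_i=y_{\pi(i)}$. Put
$$\mathrm{opt}_\pi(f)=\max_{G\in\mathcal G_{2\ell}}\mathbb E_y[f(y\circ\pi)G(y)].$$

The first lemma is Occam's razor, and is proved in Appendix A.

**Lemma 1.** *Let $d$ be the least error of a finite class $\mathcal F$ under a distribution of labelled examples. With probability $19/20$, $O(\epsilon_2\log(2|\mathcal F|)/\Delta^2)$ examples suffice to distinguish $d\le\epsilon_1+\Delta/4$ from $d\ge\epsilon_2-\Delta/4$. With the same probability, $O(\log(2|\mathcal F|)/\Delta^2)$ examples suffice to estimate $d$ within $\pm\Delta/2$.*

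**Lemma 2 (The extractor preserves distance).** *For $n\ge\ell$ and every $f:\{\pm1\}^n\to\{\pm1\}$,*
$$\mathbb E_\pi\big|\mathrm{opt}_\pi(f)-\mathrm{opt}(f)\big|=O(\kappa/t).$$

*Proof (of Theorem 1).* Take $t=\lceil C\kappa/\Delta\rceil$ for a large constant $C$. There are at most $2^{d^2}$ halfspaces on $d\ge2$ bits, so
$$\log|\mathcal G_{2\ell}|\le\log|\mathcal G|+k\log(2\ell)+4r\ell^2=O(D).$$

If $n<\ell$, apply Lemma 1 to $\mathcal G_n$ with uniform examples. Otherwise apply it to $\mathcal G_{2\ell}$ with examples from the extractor. The least error is then $(1-\mathrm{opt}_\pi(f))/2$. By Lemma 2 and Markov's inequality, this is within $\Delta/4$ of $\mathrm{dist}(f,\mathcal G_n)$ with probability at least $19/20$. Each example costs one query, and no query depends on an earlier answer. ∎

It remains to prove Lemma 2. Fix $f$ and $n\ge\ell$.

### 4.3 Additional definitions and lemmas

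Until Section 4.7 we work with a signed version of the extractor, whose domain is a cube. Choose $h:[n]\to[\ell]$ and $s\in\{\pm1\}^n$ uniformly and independently. Let $R$ be the $n\times\ell$ matrix with $(Rz)_i=s_iz_{h(i)}$. For fixed $z,z'\in\{\pm1\}^\ell$,
$$(Rz,Rz')\text{ is a $\rho$-correlated pair, where }\rho=\langle z,z'\rangle/\ell.\tag{2}$$

**Lemma 3.** *Let $U$ be a function on $\{\pm1\}^n$ with at most $N$ values, where $\ln N\le\sqrt\ell$. Let $p$ be the law of $U(x)$, and let $p_R$ be the law of $U(Rz)$ for fixed $R$. Then*
$$\mathbb E_R\|p_R-p\|_1^2=O(\ln N/\sqrt\ell).$$

*Proof.* By Cauchy–Schwarz, $\|p_R-p\|_1^2\le\sum_up_R(u)^2/p(u)-1$, where $u$ ranges over the image of $U$. Take $z,z'$ independent. By (2) and small-set expansion,
$$\mathbb E_R\,p_R(u)^2=\mathbb E_\rho\,\mathrm{Stab}_\rho(1_{U=u})\le\mathbb E_\rho\,p(u)^{2/(1+|\rho|)}.$$
Concavity gives $\sum_up(u)^{1-a}\le N^a$ for $a\in[0,1]$. With $a=2|\rho|/(1+|\rho|)$ we obtain
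$$\mathbb E_R\|p_R-p\|_1^2\le\mathbb E\,N^{2|\rho|}-1\le2\ln N\cdot\mathbb E\big[|\rho|\,e^{2\sqrt\ell|\rho|}\big].$$
Since $\mathbb E\rho^2=1/\ell$ and $\mathbb Ee^{4\sqrt\ell|\rho|}\le2e^8$, the last expectation is $O(1/\sqrt\ell)$. ∎

Define the smoothed functions
$$\phi=T_{1-t^{-4}}f,\qquad\Phi(z)=\phi(Rz).$$
Both take values in $[-1,1]$. The next two lemmas are proved in Appendices B and C.

**Lemma 4.** *We have $|\nabla\phi(x)|\le t^2$ for every $x$, and $\sum_S|S|^2\hat\phi(S)^2\le t^8$. Moreover, with probability $1-O(1/t)$ over $R$, every Boolean function $G$ of $\kappa$ halfspaces on $\{\pm1\}^\ell$ satisfies $|\langle f\circ R-\Phi,G\rangle|=O(\kappa/t)$.*

**Lemma 5.** *Let $\Lambda\subseteq[\ell]$. Every halfspace on $\{\pm1\}^\ell$ has a representation $\mathrm{sgn}\,L$ and a set $K\subseteq\Lambda$ with $|K|\le t^2$ such that*

- *the coefficients of $L$ on $\Lambda\setminus K$ have Euclidean norm at most $1$;*
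- *$\Pr_z[|L(z)|<1/t]=O(1/t)$.*

### 4.4 The gradient after identification

**Definition 2.** Let $H=\{i:\mathbb E(D_i\phi)^2>t^{-133}\}$. Let $\nabla'\phi$ be $\nabla\phi$ with its entries in $H$ set to zero, and let $\Sigma=\mathbb E[\nabla'\phi\,\nabla'\phi^{\mathsf T}]$. Let $V$ be an $n\times m$ matrix whose columns are orthonormal eigenvectors spanning the eigenspaces of $\Sigma$ with eigenvalue above $t^{-42}$. (Possibly $m=0$.) Put $\psi=(I-VV^{\mathsf T})\nabla'\phi$.

These objects do not depend on $R$. The rows $V_i$ vanish for $i\in H$, and $t^{-42}|V_i|^2\le\Sigma_{ii}\le t^{-133}$ for all $i$. Together with $|\nabla\phi|\le t^2$, this gives
$$|H|\le t^{137},\quad m\le t^{46},\quad\sum_i|V_i|^4\le t^{-45},\quad|\psi|\le t^2,\quad\|\mathbb E\,\psi\psi^{\mathsf T}\|_F^2\le t^{-38}.\tag{3}$$

Given $R$, let $\Lambda=[\ell]\setminus h(H)$, and let $B$ consist of the rows of $R^{\mathsf T}V$ indexed by $\Lambda$.

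**Lemma 6.** *With probability $1-O(1/t)$ over $R$:*

1. *$B^{\mathsf T}B\succeq I/2$, and every row of $B$ has norm at most $t^{-11}$;*
2. *every $w\in\mathbb R^\Lambda$ satisfies $\mathbb E_z|\langle w,\nabla\Phi(z)\rangle|\le t^2|B^{\mathsf T}w|+2t^{-9}|w|$.*

*Proof. Item 1.* Row $j$ of $R^{\mathsf T}V$ is $\sum_i1[h(i)=j]\,s_iV_i$, a sum of independent symmetric vectors. Therefore
$$\mathbb E\sum_j|(R^{\mathsf T}V)_j|^4\le\sum_i|V_i|^4+3m^2/\ell=O(t^{-45}).$$
Markov's inequality at level $t^{-44}$ gives the bound on the rows.

Next,
$$V^{\mathsf T}RR^{\mathsf T}V-I=\sum_{i\ne i'}1[h(i)=h(i')]\,s_is_{i'}V_iV_{i'}^{\mathsf T}$$
has expected squared Frobenius norm at most $2m^2/\ell$. Since $V$ vanishes on $H$, the rows of $R^{\mathsf T}V$ indexed by $h(H)$ have expected total squared norm at most $|H|m/\ell$. Both bounds are $O(1/t)$, so $B^{\mathsf T}B\succeq I/2$ with the stated probability.

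*Item 2.* Put $\tilde\psi(z)=R^{\mathsf T}\psi(Rz)$ and $e(z)=\nabla\Phi(z)-R^{\mathsf T}\nabla\phi(Rz)$. The blocks in $\Lambda$ avoid $H$, so on those coordinates
$$\nabla\Phi(z)=B\,V^{\mathsf T}\nabla'\phi(Rz)+e(z)+\tilde\psi(z).$$
The first term contributes at most $t^2|B^{\mathsf T}w|$. We show that each of the others contributes at most $t^{-9}|w|$.

*The term $e$.* Write $x=Rz$ and $N_j(S)=|S\cap h^{-1}(j)|$. The Fourier expansion gives
$$e_j(z)=z_j\sum_S\hat\phi(S)\chi_S(x)\big(1[N_j(S)\text{ odd}]-N_j(S)\big).$$
The square of the last factor is at most $2N_j(S)(N_j(S)-1)$. Given $h$ and $z$, the string $x$ is uniform, so Parseval's identity yields
$$\mathbb E_{R,z}|e(z)|^2\le\frac2\ell\sum_S|S|^2\hat\phi(S)^2\le\frac{2t^8}\ell.$$
Hence $\mathbb E_z|e(z)|\le t^{-9}$ with probability $1-O(1/t)$.

*The term $\tilde\psi$.* Let $\sigma(z)=\mathrm{sgn}\langle w,\tilde\psi(z)\rangle$. For independent $z,z'$,
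$$\mathbb E_z|\langle w,\tilde\psi(z)\rangle|\le|w|\cdot\big|\mathbb E_z\,\sigma(z)\tilde\psi(z)\big|\le|w|\Big(\mathbb E_{z,z'}|\langle\tilde\psi(z),\tilde\psi(z')\rangle|\Big)^{1/2}.$$
By Markov's inequality it suffices to prove
$$\mathbb E_{R,z,z'}|\langle\tilde\psi(z),\tilde\psi(z')\rangle|=O(t^{-19}).\tag{4}$$

Fix $z,z'$. Put $x=Rz$, $x'=Rz'$, $a_i=x_i\psi_i(x)$ and $b_i=x_i\psi_i(x')$. If $h(i)=h(i')$ then $s_is_{i'}=x_ix_{i'}$, and so
$$\langle\tilde\psi(z),\tilde\psi(z')\rangle=\langle\psi(x),\psi(x')\rangle+\sum_{i\ne i'}1[h(i)=h(i')]\,a_ib_{i'}.\tag{5}$$
By (2) and (3),
$$\mathbb E_R\langle\psi(x),\psi(x')\rangle^2=\sum_{i,i'}\mathrm{Stab}_\rho(\psi_i\psi_{i'})\le t^{-38}+|\rho|\,t^8.$$
As $\mathbb E|\rho|\le\ell^{-1/2}$, the first term of (5) contributes $O(t^{-19})$ to (4).

For the second term, condition also on $x,x'$. For $\omega=\pm1$, let $C_\omega=\{i:x_ix_i'=\omega\}$, and let $\ell_\omega$ be the number of blocks $j$ with $z_jz_j'=\omega$. The values $h(i)$ remain independent, and for $i\in C_\omega$ they are uniform on those $\ell_\omega$ blocks. Collisions occur only within a single $C_\omega$, and the collision indicators of different unordered pairs are uncorrelated.

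If $\ell_\omega=0$ then $C_\omega$ is empty. Otherwise, the part of the sum coming from $C_\omega$ has conditional variance at most $2|a|^2|b|^2/\ell_\omega\le2t^8/\ell_\omega$. Its conditional mean is
$$\frac1{\ell_\omega}\Big(\tfrac14\langle x+\omega x',\psi(x)\rangle\,\langle x+\omega x',\psi(x')\rangle-\sum_{i\in C_\omega}a_ib_i\Big).\tag{6}$$

We now average over $x,x'$. The function
$$\langle x,\psi(x)\rangle=\sum_S|S\setminus H|\,\hat\phi(S)\chi_S(x)-\langle V^{\mathsf T}x,V^{\mathsf T}\nabla'\phi(x)\rangle$$
has second moment at most $2t^8+2mt^4=O(t^{50})$. Also
$$\mathbb E\big[\langle x',\psi(x)\rangle^2\mid x\big]\le\langle x,\psi(x)\rangle^2+t^4.$$
The same bounds hold with $x$ and $x'$ exchanged. By Cauchy–Schwarz, (6) has expected absolute value $O(t^{50}/\ell_\omega)$.

So the part from $C_\omega$ has expected absolute value $O(t^{50}/\sqrt{\ell_\omega})$. Over random $z,z'$ the count $\ell_\omega$ is binomial with mean $\ell/2$, and this averages to $O(t^{50}/\sqrt\ell)=O(t^{-90})$. This proves (4). ∎

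### 4.5 Resampling the unimportant directions

Write $\bar\Lambda=[\ell]\setminus\Lambda$.

**Lemma 7.** *Let $P$ be an orthogonal projection of $\mathbb R^\Lambda$, and suppose that*

- *$\sqrt{P_{jj}}\le\gamma$ and $\|D_j\Phi\|_1\le\gamma$ for all $j\in\Lambda$;*
- *$\mathbb E|\langle w,\nabla\Phi\rangle|\le\gamma|w|$ for all $w\in\ker P$.*

*Let $W$ be an $r\times|\Lambda|$ matrix with rows of norm at most $1$. For each $z_{\bar\Lambda}$, let $\Gamma(z_{\bar\Lambda},\cdot):\mathbb R^r\to\mathbb R$ be smooth, with all derivatives of orders $1,2,3$ along unit vectors bounded by $A$. Then, for an independent uniform $z'\in\{\pm1\}^\Lambda$,*
$$\mathbb E\big[\Phi(z)\,\Gamma(z_{\bar\Lambda},Wz_\Lambda)\big]=\mathbb E\big[\Phi(z)\,\Gamma(z_{\bar\Lambda},WPz_\Lambda+W(I-P)z')\big]+O(Ar^{3/2}\gamma).$$

*Proof.* We suppress the first argument of $\Gamma$. Let $u_j$ and $v_j$ be the columns of $WP$ and $W(I-P)$, and put $d_j=|u_j|+|v_j|$. Then
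$$\sum_jd_j^2\le2r,\qquad|u_j|\le\sqrt r\,\gamma,\qquad\sum_ju_jv_j^{\mathsf T}=WP(I-P)W^{\mathsf T}=0.\tag{7}$$

Let $Y=\sum_{j\in\Lambda}(u_jz_j+v_jz_j')$ and $F=\Phi(z)\Gamma(Y)$. Let $\mathbb E_\rho$ denote expectation when $z$ is uniform and $z'$ is $\rho$-correlated with $z_\Lambda$. We must compare $\mathbb E_1F$ with $\mathbb E_0F$. The pair $(z_j,z_j')$ has mass function $(1+\rho z_jz_j')/4$, so
$$\frac{d}{d\rho}\mathbb E_\rho F=\sum_{j\in\Lambda}\mathbb E_\rho\,D_jD_j'F,$$
where $D_j'$ acts on $z_j'$. The discrete product rule gives
$$D_jD_j'F=D_j\Phi\cdot\big(D_j'\Gamma(Y)\big)\big|_{z_j\text{ flipped}}+\Phi\cdot D_jD_j'\Gamma(Y).$$

Each discrete derivative of $\Gamma(Y)$ here is an average of the corresponding directional derivative over points within distance $2d_j$ of $Y$. Hence, with $\nabla\Gamma$ and $\nabla^2\Gamma$ the ordinary gradient and Hessian,
$$D_jD_j'F=D_j\Phi\,\langle v_j,\nabla\Gamma(Y)\rangle+\Phi\cdot u_j^{\mathsf T}\nabla^2\Gamma(Y)v_j+O\big(Ad_j^2(|D_j\Phi|+|u_j|)\big).$$

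Sum over $j$ and take expectations. The first terms contribute at most $Ar\gamma$ in absolute value, because the $r$ rows of $W(I-P)$ lie in $\ker P$ and have norm at most $1$. By (7), the second terms sum to zero and the errors contribute $O(Ar^{3/2}\gamma)$. Integrating over $\rho\in[0,1]$ completes the proof. ∎

### 4.6 Lifting a hypothesis

Our classes need not be closed under negating variables, so we keep track of signs.

**Definition 3.** A function $G$ on $\{\pm1\}^\ell$ is *admissible for $R$* if it applies some $g\in\mathcal G$ to $k$ literals $\pm z_j$ on distinct coordinates and to $r$ halfspaces, and each of these literals on a coordinate in $\bar\Lambda$ equals $(Rz)_i$ for some $i\in H$.

**Proposition 1.** *With probability $1-O(1/t)$ over $R$, every admissible $G$ satisfies $\langle f\circ R,G\rangle\le\mathrm{opt}(f)+O(\kappa/t)$.*

*Proof.* Let the statistic $U(x)$ record three things:

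- the integer $\lfloor t\phi(x)\rfloor$;
- the string $x_H$;
- a nearest point to $V^{\mathsf T}x$ in $t^{-27}\mathbb Z^m$, or an overflow symbol if $|V^{\mathsf T}x|>t^{24}$.

By (3), rounding moves $V^{\mathsf T}x$ by at most $t^{-4}$, and overflow has probability at most $t^{-2}$. The number $N$ of values of $U$ satisfies $\ln N=O(t^{137})$. By Lemma 3, $\|p_R-p\|_1\le1/t$ with probability $1-O(1/t)$.

Fix an $R$ for which this bound and the conclusions of Lemmas 4 and 6 hold. Let $P=B(B^{\mathsf T}B)^{-1}B^{\mathsf T}$. Then $P_{jj}\le2t^{-22}$, and Lemma 6 gives the two conditions of Lemma 7 with $\gamma=3t^{-9}$.

Let $G$ be admissible, and write $\approx$ for equality up to $O(\kappa/t)$. By Lemma 4, $\langle f\circ R,G\rangle\approx\langle\Phi,G\rangle$.

*Step 1: smoothing the hypothesis.* Represent the halfspaces of $G$ by forms $L_1,\dots,L_r$ as in Lemma 5. Let $K\subseteq\Lambda$ consist of the $r$ sets given by that lemma, together with the coordinates in $\Lambda$ that carry literals of $G$. Then $|K|\le t^3$. Let $\tilde z$ be $z$ with its coordinates in $K$ replaced by an independent uniform string $b$. Since
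$$\mathbb E|\Phi(z)-\Phi(\tilde z)|\le\sum_{j\in K}\|D_j\Phi\|_1\le t^3\gamma,$$
we have $\langle\Phi,G\rangle\approx\mathbb E[\Phi(z)G(\tilde z)]$.

Next replace each $L_p(\tilde z)$ by $L_p(\tilde z)+t^{-2}\xi_p$, where $\xi$ is a standard Gaussian vector in $\mathbb R^r$. By Lemma 5, this changes some sign with probability $O(r/t)$.

Write $(L_p(\tilde z))_p=\lambda(z_{\bar\Lambda},b)+Wz_\Lambda$. Here $\lambda$ is affine, and $W$ has zero columns on $K$ and rows of norm at most $1$. The literals of $G(\tilde z)$ depend only on $z_{\bar\Lambda}$ and $b$. Define
$$\Gamma_b(z_{\bar\Lambda},v)=\mathbb E_\xi\,g\big(\text{literals},\ \mathrm{sgn}(\lambda(z_{\bar\Lambda},b)+v+t^{-2}\xi)\big),$$
with signs taken coordinatewise. We have shown that
$$\langle\Phi,G\rangle\approx\mathbb E\big[\Phi(z)\,\Gamma_b(z_{\bar\Lambda},Wz_\Lambda)\big].$$

*Step 2: resampling.* As a function of $v$, $\Gamma_b$ is the convolution of a function bounded by $1$ with a Gaussian density of scale $t^{-2}$. Differentiating the density shows that its derivatives of order at most $3$ along unit vectors are $O(t^6)$. We apply Lemma 7 for each $b$. The error is $O(t^6r^{3/2}\gamma)=O(1/t)$, so
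$$\langle\Phi,G\rangle\approx\mathbb E\big[\Phi(z)\,\Gamma_b(z_{\bar\Lambda},WPz_\Lambda+W(I-P)z')\big].\tag{8}$$

*Step 3: returning to $n$ variables.* We express (8) in terms of $x=Rz$, using the following observations.

- $WP=QB^{\mathsf T}$, where $Q=WB(B^{\mathsf T}B)^{-1}$ has operator norm at most $\sqrt{2r}$.
- $B^{\mathsf T}z_\Lambda$ equals $V^{\mathsf T}x$ minus a linear function of $z_{\bar\Lambda}$.
- Every coordinate of $z_{\bar\Lambda}$ equals $s_ix_i$ for some $i\in H$.
- By admissibility, the literals on $\bar\Lambda$ form a string $x_J$, where $J$ is a tuple of distinct elements of $H$.
- The other literals form a uniform string $c\in\{\pm1\}^{k'}$, with $k'\le k$, which is independent of $z$ and of the remaining bits of $b$.

The right side of (8) is therefore $\mathbb E_{z,c}[\phi(Rz)\Psi(Rz,c)]$, where
$$\Psi(x,c)=\mathbb E_\zeta\,g\big(x_J,\ c,\ \mathrm{sgn}(\lambda'(x_H,c)+QV^{\mathsf T}x+\zeta)\big).\tag{9}$$
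Here $\lambda'$ is affine, and the entries of $x_J$ and $c$ occupy their original positions among the arguments of $g$. The random vector $\zeta$ collects the contributions of $z'$, of $\xi$ and of the remaining bits of $b$. Formula (9) defines $\Psi$ for every $x\in\{\pm1\}^n$.

Since $\zeta$ has the independent summand $t^{-2}\xi$, the function $\Psi$ is $O(t^2\sqrt r)$-Lipschitz in $V^{\mathsf T}x$. So there is a function $\Xi$ with $|\Xi|\le2$ such that
$$\phi(x)\Psi(x,c)=\Xi(U(x),c)+O(1/t)$$
for all $c$ and all $x$ that do not overflow. Using $\|p_R-p\|_1\le1/t$, we get
$$\langle\Phi,G\rangle\approx\mathbb E_{z,c}\,\Xi(U(Rz),c)\approx\mathbb E_{x,c}\,\Xi(U(x),c).$$

*Step 4: replacing $c$ by variables.* If $k'=0$, let $J'$ be empty. Otherwise choose at least $\ell/(2t)$ disjoint $k'$-tuples of distinct variables outside $H$, which is possible because $n\ge\ell$. The corresponding substrings of $x$ are independent, so their mutual informations with $U(x)$ sum to at most $\ln N$. Some tuple $J'$ therefore has mutual information at most $t^{-2}$. By Pinsker's inequality,
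$$\mathbb E\,\Xi(U(x),c)\approx\mathbb E\,\Xi(U(x),x_{J'})\approx\mathbb E[\phi(x)\Psi(x,x_{J'})].$$

By (9), $\Psi(x,x_{J'})$ is an average over $\zeta$ of functions $G'\in\mathcal G_n$. By (1), each of them satisfies
$$\langle\phi,G'\rangle=\langle f,T_{1-t^{-4}}G'\rangle\le\mathrm{opt}(f)+O(\kappa/t).\qquad∎$$

### 4.7 Proof of Lemma 2

Let $M$ be the $2\ell\times\ell$ matrix whose rows are the $2\ell$ signed standard basis vectors, in a uniformly random order independent of $\pi$. Call two indices *paired* if their rows are opposite.

The string $Mz$ is a uniform balanced string. Also $(Mz)\circ\pi=Rz$, where row $i$ of $R$ is row $\pi(i)$ of $M$. For every fixed $M$, this $R$ has the distribution of Section 4.3.

*Upper estimate.* Given $\pi$, let $G\in\mathcal G_{2\ell}$ attain $\mathrm{opt}_\pi(f)$, and let $a_1,\dots,a_k$ be the variables that its core reads directly. Then
$$\mathrm{opt}_\pi(f)=\mathbb E_M\langle f\circ R,\ G\circ M\rangle.$$
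The function $G\circ M$ is admissible for $R$ unless some $a_p$ is paired with an element of $\{a_1,\dots,a_k\}\cup\pi(H)$. Since $G$ does not depend on $M$, this has probability at most $k(k+|H|)/(2\ell-1)=O(1/t)$. Correlations lie in $[-1,1]$, so Proposition 1 gives
$$\mathbb E_\pi\max\{0,\ \mathrm{opt}_\pi(f)-\mathrm{opt}(f)\}=O(\kappa/t).$$

*Lower estimate.* Let $G^*\in\mathcal G_n$ attain $\mathrm{opt}(f)$. Except with probability at most $k^2/\ell$, the map $\pi$ is injective on the $k$ variables that its core reads directly. In that case $y\mapsto G^*(y\circ\pi)$ belongs to $\mathcal G_{2\ell}$, and so
$$\mathrm{opt}_\pi(f)\ge\mathbb E_M\mathbb E_z(fG^*)(Rz).$$
By Lemma 3 with $U=fG^*$, the expected absolute difference between the right side and $\mathrm{opt}(f)$ is $O(\ell^{-1/4})$. The two estimates together prove the lemma. ∎

## 5 Lower bounds

In this section $r=0$, and an *estimator* is an algorithm as in Theorem 2. Both propositions use the standard second-moment method. By Yao's principle it suffices to consider deterministic algorithms that make $q$ distinct queries.

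**Proposition 2.** *Suppose $\mathcal G$ contains the majority of $k$ or $k-1$ bits, whichever number is odd. For sufficiently small $\epsilon\le k^{-10}$ and $n=\lceil1/\epsilon\rceil$, every estimator makes $\Omega(k\log(1/\epsilon)/\epsilon^2)$ queries.*

*Proof.* Put $\mu=24\epsilon/\sqrt k$ and $\sigma=\epsilon/(2\sqrt{k\ln n})$. Given $v\in\mathbb R^n$, draw $\theta\sim N(v,\sigma^2I)$ and let $f(x)=\mathrm{sgn}(\langle\theta,x\rangle+\xi_x)$, where the $\xi_x$ are independent standard Gaussians. We compare $v=0$ with $v=\mu(e_{i_1}+\dots+e_{i_k})$, where the $e_i$ are the standard basis vectors and the indices are independent and uniform.

*The distances differ.* With probability $1-o(1)$ as $\epsilon\to0$, the indices are distinct and $\|\theta-v\|_\infty\le\epsilon/\sqrt k$. Then $|\theta|^2=O(\epsilon)$, so $\mathbb E_\xi f(x)$ is within $O(\epsilon^{3/2})$ of $\sqrt{2/\pi}\langle\theta,x\rangle$ in $L^1$.

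There are at most $n^k2^{2^k}$ Boolean $k$-juntas $G$, and each has $\sum_i|\hat G(i)|\le\sqrt k$. By Hoeffding's inequality over the $2^n$ inputs, with probability $1-o(1)$ all of them satisfy
$$\langle f,G\rangle=\sqrt{2/\pi}\sum_iv_i\hat G(i)\pm2\epsilon.$$
The degree-one coefficients of the majority sum to at least $\sqrt k/2$. So $\mathrm{opt}(f)\le2\epsilon$ in the first case and $\mathrm{opt}(f)\ge7\epsilon$ in the second, and an estimator distinguishes the two.

*The transcripts are close.* Give the algorithm the real values $\langle\theta,x\rangle+\xi_x$. The answer vector $Y$ determines the $q\times n$ query matrix $X$. Put $C=I+\sigma^2XX^{\mathsf T}$ and $A=X^{\mathsf T}C^{-1}X$. Integrating out $\theta$, the likelihood ratio of $v$ against $0$ is
$$L_v=\exp\big(v^{\mathsf T}X^{\mathsf T}C^{-1}Y-v^{\mathsf T}Av/2\big).$$
Thus $\mathbb E_0L_v=1$ and $L_vL_w=L_{v+w}\,e^{v^{\mathsf T}Aw}$.

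Since $0\preceq A\preceq X^{\mathsf T}X$ and $A\preceq\sigma^{-2}I$, we have $|A_{ij}|\le q$ and $\|A\|_F^2\le n\sigma^{-4}$. In particular $\mathbb E_0L_{\mu(e_i+e_j)}^2\le e^{4\mu^2q}$. By Cauchy–Schwarz, the $\chi^2$-divergence caused by one random index is
$$\mathbb E_{i,j}\,\mathbb E_0\big[L_{\mu(e_i+e_j)}(e^{\mu^2A_{ij}}-1)\big]\le e^{3\mu^2q}\,\frac{\mu^2}{\sigma^2\sqrt n}.$$
For $q\le\ln n/(12\mu^2)$ this is $O(n^{-1/4}\log n)$.

An algorithm can simulate any known shift of $v$. Adding the $k$ indices one at a time therefore bounds the total variation distance by $O(kn^{-1/8}\sqrt{\log n})$. This is $o(1)$ because $k\le n^{1/10}$. ∎

**Proposition 3.** *Let $k$ be large, let $\epsilon\le1/20$, and let $N$ be an integer with $(k/\epsilon)^8\le N\le\exp(2^k/64)$. There is a permutation-closed $\mathcal G$ of size at most $Nk!$ such that, for large $n$, every estimator makes $\Omega(\log N/\epsilon^2)$ queries.*

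*Proof.* Put $\lambda=10\epsilon$ and $q=\lfloor\ln N/(80\lambda^2)\rfloor$. For a function $g$ on $k$ bits, let $f_g$ have independent $\pm1$ values with $\mathbb Ef_g(x)=\lambda g(x_{[k]})$. A *record* $w$ lists the first $k$ bits and the answer of each of $q$ queries, so there are $2^{(k+1)q}$ records.

Take $g$ uniformly random. Given $w$, the values $g(u)$ are independent with some means $\beta_u$. The likelihood ratio of a particular $g$ against the uniform mixture is
$$L_w(g)=\prod_u(1+\beta_ug(u)).$$
Over uniform $g$, it has mean $1$ and second moment at most $\exp(\sum_u\beta_u^2)$.

Call $w$ *typical* if $\sum_u\beta_u^2\le\frac12\ln N$. During a run, each $\beta_u$ is a martingale starting at $0$. A query changes just one of them, by at most $2\lambda$. So $\mathbb E\sum_u\beta_u^2\le4\lambda^2q$, and the record is typical with probability at least $9/10$.

Draw $g_1,\dots,g_N$ independently and uniformly. For a typical $w$, the inequality $e^{-a}\le1-a+a^2/2$ for $a\ge0$ gives
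$$\Pr\Big[\frac1N\sum_iL_w(g_i)\le0.9\Big]\le e^{-\sqrt N/200}<2^{-(k+1)q}.$$
We may therefore fix a list for which the average exceeds $0.9$ on every typical record. No $q$-query algorithm then distinguishes $f_g$ with $g$ drawn from the list from $f_g$ with $g$ uniform, with advantage above $1/5$.

Let $\mathcal G$ be the closure of the list under permutations. For large $n$, all correlations of $f_g$ with $\mathcal G_n$ are within $\lambda/20$ of their expectations with probability $1-o(1)$. If $g$ is in the list, this gives $\mathrm{opt}(f_g)\ge0.95\lambda$.

Now let $g$ be uniform. The functions $\mathbb E[G\mid x_{[k]}]$ with $G\in\mathcal G_n$ number at most $N(k+1)^k$. Each has correlation above $1/4$ with $g$ with probability at most $\exp(-2^k/32)$. So $\mathrm{opt}(f_g)\le0.3\lambda$ with probability $1-o(1)$. An estimator distinguishes the two cases with advantage $1/3-o(1)$, and so makes more than $q$ queries. ∎

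*Proof (of Theorem 2).* Suppose $\epsilon<M^{-5/k}$. Then $\epsilon\le k^{-10}$ and $k\log(1/\epsilon)\ge5\log M\ge10k\log k$. Apply Proposition 2 to the permutations of the majority function.

Otherwise $k\log(k/\epsilon)\le5.5\log M$. Apply Proposition 3 with $N=\lfloor M^{1/64}\rfloor$. For large $k$ its hypotheses hold and $Nk!\le M$. ∎

## Appendix

### A Proof of Lemma 1

Draw $q$ examples, and accept if some member of $\mathcal F$ has empirical error at most $\theta=(\epsilon_1+\epsilon_2)/2$. By the Chernoff bound, a hypothesis of true error $p$ falls on the wrong side of $\theta$ with probability at most
$$\exp\big(-q(p-\theta)^2/(2\max\{p,\theta\})\big).$$
For $|p-\theta|\ge\Delta/4$ this is at most $\exp(-q\Delta^2/(32\epsilon_2))$. A union bound over $\mathcal F$ proves the first claim. For the second, output the least empirical error and use Hoeffding's inequality with a union bound. ∎

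### B Proof of Lemma 4

Let $\delta=t^{-4}$ and $\alpha=1-\delta$. Fix $x$, and let $x'$ be $\alpha$-correlated with it. Then
$$D_i\phi(x)=\frac{\alpha}{1-\alpha^2}\,\mathbb E\big[f(x')(x_i'-\alpha x_i)\big].$$
The variables $(x_i'-\alpha x_i)/\sqrt{1-\alpha^2}$ are orthonormal, so Bessel's inequality gives $|\nabla\phi(x)|^2\le\alpha^2/(1-\alpha^2)\le t^4$. The second bound follows from $d(1-\delta)^d\le1/\delta$ and Parseval's identity.

For the last claim, put $u=f-\phi$ and $\beta=t^{-2}$. Since $|\hat u(S)|\le\min\{1,\delta|S|\}\,|\hat f(S)|$, we always have $\mathrm{Stab}_\rho(u)\le1$. When $|\rho|\le1-\beta$ we have $\mathrm{Stab}_\rho(u)\le\delta^2/\beta^2$.

Let $z,z'$ be $(1-\beta)^2$-correlated and put $\rho=\langle z,z'\rangle/\ell$. By Chebyshev's inequality, $|\rho|>1-\beta$ has probability at most $4/(\beta^2\ell)$. By (2),
$$\mathbb E_R\|T_{1-\beta}(u\circ R)\|_2^2=\mathbb E\,\mathrm{Stab}_\rho(u)=O(t^{-4}).$$
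So this norm is at most $1/t$ with probability $1-O(1/t)$. In that event, (1) gives for every $G$ in the statement
$$|\langle u\circ R,G\rangle|\le\|T_{1-\beta}(u\circ R)\|_2+2\|G-T_{1-\beta}G\|_1=O(\kappa/t).\qquad∎$$

### C Proof of Lemma 5

Choose a representation $L$ that does not vanish on the cube. Let $K$ consist of the $t^2$ coordinates of $\Lambda$ with the largest absolute coefficients, or of all of $\Lambda$ if it has fewer elements. If $L$ has no nonzero coefficient on $\Lambda\setminus K$, scale it so that $|L|\ge1$ on the cube, and we are done. Otherwise scale it so that those coefficients have norm $1$.

Suppose every coefficient on $K$ has absolute value at least $1/t$. Erdős's theorem [Erd45] says that a randomly signed sum of $T$ numbers of absolute value at least $a$ lies in a given open interval of length $2a$ with probability at most $\binom T{\lfloor T/2\rfloor}2^{-T}\le T^{-1/2}$. Conditioning on the coordinates outside $K$ gives $\Pr[|L|<1/t]\le1/t$.

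In the remaining case, all coefficients on $\Lambda\setminus K$ are below $1/t$ in absolute value. By the Berry–Esseen theorem, their signed sum is within $O(1/t)$ of a standard Gaussian in Kolmogorov distance. Conditioning on the other coordinates gives $\Pr[|L|<1/t]=O(1/t)$. ∎
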